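# Almost Sure Order Selection in Vector Autoregression by Self-Tuned Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean square information criterion (MIC) selects the order of a vector autoregression with a self-tuned penalty: the slope of the loss over a window of spare lags, times a multiplier. We ask whether such a rule eventually settles on the true order, as BIC does, and how small its multiplier can be. For MIC as published, the first few errors decide the outcome. Depending on their size, the selected order either converges or returns to the largest candidate infinitely often. For a univariate Gaussian process with maximal order 10, it converges with probability 0.44. Fitting all orders to the same observations restores a zero–one law, for which we find the exact test. With the log determinant loss, dimension $k$, multiplier $a_n$ and $q_n$ spare lags, the rule is strongly consistent if and only if
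$$\sum_n \frac{a_n}{n}\Pr\left(F_{k^2,k^2q_n}>a_n\right)<\infty .$$
A weighted version holds for the squared error loss. A fixed window with $d\ge3$ parameters has critical multiplier $(\log n)^{2/(d-2)}$. The Hannan–Quinn constant is recovered when the window is much longer than $\log\log n$.

## 1 Introduction

The order of a vector autoregressive (VAR) model is usually chosen by minimizing a loss plus a penalty for each lag. Models are refitted as data arrive, so one would like the chosen order to stop changing. A rule is *strongly consistent* if, with probability one, it is correct at all large sample sizes $n$.

For deterministic penalties this property is well understood. Hannan and Quinn (1979) showed that, in one dimension, a penalty of $c\,n^{-1}\log\log n$ on the log residual variance is strongly consistent for $c>2$ and not for $c<2$. Quinn (1980) and Nielsen (2006, Theorem 2.5) treat vector processes. These results rest on the law of the iterated logarithm, which limits how useful an irrelevant lag can appear.

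Hellstern and Shojaie (2025) read the penalty off the data. The population squared error is flat beyond the true order, so the slope of the sample loss between orders $p_{\max}$ and $2p_{\max}$ measures noise. Their criterion, MIC, multiplies this slope by $\sqrt{n/(k^2\log n)}$, where $k$ is the dimension. They choose the window and the multiplier on empirical grounds. Their consistency result concerns a fixed penalty in an unknown interval and does not cover the self-tuned rule.

Self-tuning is a relative of the slope heuristic (Birgé and Massart, 2007; Arlot, 2019). For time series, Bardet, Kare and Kengne (2021) study consistent data-driven penalties, and Kare (2021) suggests calibrating a Hannan–Quinn constant from the data. We know of no almost sure theory that accounts for the randomness of a slope estimated from a few models. This randomness creates a second way to fail, because the penalty itself can come close to zero.

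We determine when a self-tuned rule is strongly consistent. Published MIC is consistent in probability, but typically converges with a probability strictly between zero and one. After a small correction, strong consistency is equivalent to the convergence of an explicit series in the multiplier and the window length. The series interpolates between two classical tests for Brownian motion: the Dvoretzky–Erdős (1951) test for the rate of escape and Kolmogorov's test for the iterated logarithm.

Section 2 explains the idea in one dimension. Section 3 treats published MIC, Section 4 gives the correction and the exact test, and Section 5 concludes. Assumptions and proofs are in the appendices.

*Notation:* We write $P$ for $p_{\max}$, $q$ for the number of spare lags, and $m=P+q$. Matrix norms and inner products are Frobenius unless marked otherwise. The symbol $\tilde O(b_n)$ means $O(b_n\log^C n)$, with a random implied constant in almost sure statements. We write $f\asymp g$ if $f/g$ lies between two positive constants. In the proofs, $c$ and $C$ are positive constants that may change from line to line.

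## 2 A geometric idea

Given a sample loss $\ell_n$ and a multiplier $a_n$, the self-tuned order is the smallest minimizer of
$$\ell_n(p)+p\,a_n\frac{|\ell_n(P)-\ell_n(P+q)|}{q},\qquad 0\le p\le P. \tag{1}$$
It depends on the data only through the *drops*
$$\Delta_j(n)=n\{\ell_n(j-1)-\ell_n(j)\}.$$

The rest of this section is informal. Consider a univariate AR($p_0$) process with unit error variance, and fit every order to the same observations. For $j>p_0$ the drops behave like $W_j(n)^2/n$, with independent Brownian motions $W_j$. Order $p_0+1$ therefore beats $p_0$ when
$$W_{p_0+1}(n)^2>\frac{a_n}{q}\sum_{j=P+1}^{P+q}W_j(n)^2 . \tag{2}$$
This is a narrowing cone around one axis of $\mathbb R^{q+1}$. For fixed $q$, deciding whether it is visited infinitely often is essentially the thorn problem of Itô and McKean (1960), and visits occur because the right side is small. For very large $q$ they occur because the left side is large. The two mechanisms meet when $q$ is of order $\log\log n$, so we need hitting estimates that are uniform in the dimension.

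MIC has a further feature: it fits order $p$ to observations $p+1,\dots,n$ and divides by $n-p$. Passing from order $j-1$ to $j$ discards observation $j$ and adds about $\epsilon_j^2-1$ to the drop. This offset does not fade as $n$ grows. If the offsets in the window have a negative sum, the estimated slope keeps changing sign, and the penalty can almost vanish when it does.

## 3 MIC in the multivariate case

Let $Z_t=\sum_{i=1}^{p_0}A_iZ_{t-i}+\epsilon_t$ be a stable $k$-dimensional VAR with error covariance $\Sigma$. For $p\le s$, let $S_n(p,s)$ be the residual cross-product matrix from the least squares regression of $Z_t$ on $p$ lags over $t=s+1,\dots,n$. The MIC loss is
$$\hat L_n(p)=\frac{\operatorname{Tr}S_n(p,p)}{n-p}.$$
Let $\hat p_n$ minimize (1) with this loss. The published estimator has $q=P$ and $a_n=\sqrt{n/(k^2\log n)}$.

**Theorem 1 (Early errors decide).** *Suppose Assumptions 1 (stability) and 2 (errors) hold. Fix $P>p_0$ and $q\ge1$, and let $a_n/\log\log n\to\infty$ and $a_n/\sqrt n\to0$. Put*
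$$B=\sum_{t=P+1}^{P+q}\left(\|\epsilon_t\|^2-\operatorname{Tr}\Sigma\right). \tag{3}$$
*Then $\hat p_n\to p_0$ in probability. Almost surely, $\liminf_n\hat p_n=p_0$ and*
$$\limsup_{n\to\infty}\hat p_n=\begin{cases}p_0&\text{if }B>0,\\ P&\text{if }B<0.\end{cases}$$

Since $B$ has mean zero, we obtain the following.

**Corollary 1 (Probability of convergence).** *In the setting of Theorem 1, if $\|\epsilon_t\|$ is not almost surely constant, MIC is not strongly consistent. If the errors have a density, then $\Pr(\hat p_n\to p_0)=\Pr(B>0)\in(0,1)$.*

For standard Gaussian errors this probability is $\Pr(\chi^2_{kq}>kq)<1/2$. In the Gaussian AR(2) design of Hellstern and Shojaie, with $p_{\max}=10$, it is $\Pr(\chi^2_{10}>10)\approx0.44$. The failures occur at rare random times, so they are compatible with high accuracy at any given large $n$.

## 4 An aligned estimator of VAR order

The offset disappears when all orders use observations $m+1,\dots,n$. Ng and Perron (2005) recommend a common sample for classical criteria on finite sample grounds. Under self-tuning it changes the limiting behavior.

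We consider the two aligned losses
$$\ell_n(p)=n^{-1}\operatorname{Tr}S_n(p,m)\qquad\text{and}\qquad \ell_n(p)=\log\det S_n(p,m),$$
and write $\tilde p_n$ for the minimizer of (1). Both $P=P_n$ and $q=q_n$ may now grow logarithmically.

Put $\Lambda=\Sigma/\|\Sigma\|_{\rm op}$ for the trace and $\Lambda=I$ for the log determinant. For a $k\times k$ matrix $x$, let $u(x)=\operatorname{Tr}(\Lambda xx^T)$. With independent standard Gaussian matrices $x,y_1,\dots,y_q$, define
$$\pi(a,q)=\Pr\Big(u(x)>\frac aq\sum_{j=1}^q u(y_j)\Big).$$
When $\Lambda=I$, this is the tail probability $\Pr(F_{k^2,k^2q}>a)$ of an $F$ distribution.

**Theorem 2 (Exact test).** *Suppose Assumptions 1 (stability), 2 (errors) and 3 (tuning) hold. If*
$$\sum_n\frac{a_n}{n}\,\pi(a_n,q_n)<\infty, \tag{4}$$
*then almost surely $\tilde p_n=p_0$ for all large $n$. Otherwise, almost surely $\tilde p_n>p_0$ infinitely often.*

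*Moreover, if $\kappa$ is the multiplicity of the largest eigenvalue of $\Lambda$, then uniformly in $a,q\ge1$,*
$$\pi(a,q)\asymp\min(a,q)^{k\kappa/2-1}\det\Big(I+\frac aq\Lambda\Big)^{-kq/2}. \tag{5}$$

### 4.1 Fixed windows and BIC

For fixed $q$, (5) gives $\pi(a,q)\asymp a^{-k^2q/2}$.

**Corollary 2 (Fixed window).** *In the setting of Theorem 2, let $q$ be fixed and put $d=k^2q$. Then $\tilde p_n$ is strongly consistent if and only if*
$$\sum_n n^{-1}a_n^{1-d/2}<\infty.$$

The test does not involve $\Sigma$ or the coefficients. No admissible multiplier works when $d\le2$. For $d\ge3$, the multiplier $(\log n)^\alpha$ works exactly when $\alpha>2/(d-2)$. Three familiar choices compare as follows.

| Multiplier | Modeled on | Strongly consistent after alignment |
|---|---|---|
| $\sqrt{n/(k^2\log n)}$ | MIC | if and only if $d\ge3$ |
| $c\log n$ | BIC | if and only if $d\ge5$ |
| $c\log\log n$ | Hannan–Quinn | never |

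With ten spare lags in one dimension, any power of $\log n$ above $1/4$ suffices. The penalty can therefore be asymptotically lighter than that of BIC.

### 4.2 Growing windows and Hannan–Quinn

**Corollary 3 (Growing window).** *In the setting of Theorem 2, let $a_n=c\log\log n$ and $q_n/\log\log n\to\beta\in[0,\infty]$. Put*
$$\mathcal I=\frac{k\beta}{2}\log\det\Big(I+\frac c\beta\Lambda\Big),$$
*interpreted as $0$ at $\beta=0$ and as $ck\operatorname{Tr}(\Lambda)/2$ at $\beta=\infty$. Then $\tilde p_n$ is strongly consistent if $\mathcal I>1$, and is not if $\mathcal I<1$.*

Indeed, by (5) the summand in (4) is $n^{-1}(\log n)^{-\mathcal I+o(1)}$. For the log determinant, the critical constant is
$$c^*(\beta)=\beta\big(e^{2/(k^2\beta)}-1\big).$$
In one dimension $c^*(1)=e^2-1\approx6.39$, and $c^*(\beta)$ decreases to the Hannan–Quinn constant $2$ as $\beta\to\infty$. The excess over $2$ is the cost of estimating the penalty from a short window.

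## 5 Discussion

A deterministic penalty must exceed the largest spurious drop. A self-tuned penalty must also survive the smallest estimated slope, and for short windows this is the stronger requirement. Theorem 2 accounts for both. For MIC, it suffices to fit all orders to a common sample and to have at least three parameters in the window.

The results are asymptotic and do not prescribe a multiplier for a given sample size. They assume independent errors and a known mean. Theorem 1 does not decide convergence on the event $B=0$, which is null when the errors have a density. It would be useful to extend (4) to conditionally heteroskedastic errors, where the drops at different lags are no longer independent in the limit.

# Appendix

## A Assumptions

**Assumption 1 (stability).** $\det(I-\sum_{i\le p_0}A_iz^i)\ne0$ for $|z|\le1$, and $Z_t$ is the stationary solution. If $p_0\ge1$, then $A_{p_0}\ne0$.

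**Assumption 2 (errors).** The $\epsilon_t$ are i.i.d. with mean zero, positive definite covariance $\Sigma$, and finite fourth moments.

Rescaling $Z_t$ by a scalar changes neither the estimators nor the sign of $B$. We therefore take $\|\Sigma\|_{\rm op}=1$.

**Assumption 3 (tuning).** For large $n$, the sequences $P_n$, $q_n$ and $a_n$ are nondecreasing, $P_n>p_0$, $q_n\ge1$, and $1\le a_n\le n^{1-\delta}$ for some $\delta>0$. The differences $m_{2n}-m_n$ are bounded. If $k^2q_n\le2$ for all large $n$, then $P_n$ is bounded.

This implies $m_n=O(\log n)$. It allows constant sequences, and also $P_n=q_n=\lceil\log n\rceil$, which requires no known bound on $p_0$.

## B Simplifying the sample loss

This section reduces the drops to functions of Brownian motions. Assumptions 1 and 2 are in force.

Let $X_{t,p}=(Z_{t-1}^T,\dots,Z_{t-p}^T)^T$. The spectral density of $Z_t$ is bounded and uniformly positive definite, so the eigenvalues of $\operatorname{Cov}(X_{t,p})$ lie in $[c,C]$ for all $p$. Multiply $X_{t,p}$ by the inverse of the lower Cholesky factor of this covariance to obtain
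$$R_{t,p}=(r_{t,1}^T,\dots,r_{t,p}^T)^T,\qquad \operatorname{Cov}(R_{t,p})=I.$$
The block $r_{t,j}\in\mathbb R^k$ does not depend on $p\ge j$. Put $e_t=\Sigma^{-1/2}\epsilon_t$ and
$$M_j(n)=\sum_{t=1}^n e_tr_{t,j}^T .$$
These are martingales for $\mathcal F_n=\sigma(\epsilon_t:t\le n)$. The entries of their increments are uncorrelated, also across $j$, and have unit variance.

**Lemma 1.** *Let $\gamma=1/200$. On an enlarged probability space there are independent standard $k\times k$ Brownian motions $W_1,W_2,\dots$ such that, for all $N\ge3$,*
$$\Pr\Big(\max_{n\le N}\max_{j\le\log^2N}\|M_j(n)-W_j(n)\|>N^{1/2-\gamma}\Big)\le CN^{-\gamma}. \tag{6}$$
*For each integer $i$, their increments after time $i^2$ are independent of $\mathcal F_{i^2}$.*

The proof is a blocking argument of a standard kind and is deferred to Appendix C.3. Define
$$\Xi_j(t)=W_j(t)/\sqrt t,\qquad U_j(t)=u(\Xi_j(t)),\qquad \xi_j(s)=\Xi_j(e^{2s}).$$
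The entries of the $\xi_j$ are independent stationary Ornstein–Uhlenbeck processes with correlation function $e^{-|s|}$.

**Lemma 2.** *Let $m=O(\log n)$ and $a_n\le n^{1-\delta}$. Almost surely, the following hold uniformly in $p_0<j\le m$. For either aligned loss, there are matrices $\hat M_j=M_j(n)+\tilde O(1)$ with*
$$\Delta_j(n)=\{1+\tilde O(n^{-1/2})\}\,u(\hat M_j)/n, \tag{7}$$
*and consequently*
$$\Delta_j(n)=U_j(n)+\tilde O(n^{-\gamma}). \tag{8}$$
*For the MIC loss, with $m$ fixed and $\Lambda=\Sigma$,*
$$\Delta_j(n)=U_j(n)+\|\epsilon_j\|^2-\operatorname{Tr}\Sigma+\tilde O(n^{-\gamma}). \tag{9}$$
*For all three losses, every $p<p_0$ eventually has a larger value of (1) than $p_0$.*

*Proof.* For $p_0\le p\le s\le m$, put
$$Q=\sum_{t=s+1}^ne_tR_{t,p}^T,\qquad H=\sum_{t=s+1}^nR_{t,p}R_{t,p}^T.$$
The regression contains the true model, so
$$S_n(p,s)=\Sigma^{1/2}\Big(\sum_{t=s+1}^ne_te_t^T-QH^{-1}Q^T\Big)\Sigma^{1/2}. \tag{10}$$

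By Bartlett's formula, the centered sum of $Z_tZ_{t-h}^T$ over $l$ consecutive times has second moment at most $Cl$, uniformly in $h$. Dyadic chaining bounds the second moment of the largest partial sum up to $N$ by $CN\log^2N$. Doob's inequality controls the $M_j$ and $\sum(e_te_t^T-I)$. Markov's inequality and the Borel–Cantelli lemma along $N=2^i$ then give, almost surely and uniformly in the indices,
$$\frac Hn=I+\tilde O(n^{-1/2}),\quad \frac1n\sum_{t=s+1}^ne_te_t^T=I+\tilde O(n^{-1/2}),\quad M_j(n)=\tilde O(\sqrt n),\quad M_j(s)=\tilde O(1). \tag{11}$$

The lower Cholesky factor $\hat C$ of $H/n$ is thus $I+\tilde O(n^{-1/2})$. Let $\hat M_j$ be the $j$th block of $Q\hat C^{-T}$. It equals $M_j(n)+\tilde O(1)$, and for given $s$ it does not depend on $p\ge j$. Also,
$$QH^{-1}Q^T=n^{-1}\sum_{j\le p}\hat M_j\hat M_j^T.$$
Taking traces in (10), or expanding the log determinant, gives (7). Applying (6) along $N=2^i$ gives (8).

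For MIC take $s=p$, and write $Q_p(n)$ and $H_p(n)$ for the corresponding matrices. Put $T_n=\sum_{t=1}^n\|\epsilon_t\|^2$ and $G_p(n)=\operatorname{Tr}(\Sigma Q_pH_p^{-1}Q_p^T)$. Then
$$n\hat L_n(p)=T_n-T_p-G_p(n)+p\hat L_n(p). \tag{12}$$
Here $G_p(n)=\sum_{j\le p}U_j(n)+\tilde O(n^{-\gamma})$ and $\hat L_n(p)=\operatorname{Tr}\Sigma+\tilde O(n^{-1/2})$. Differencing in $p$ gives (9).

For $p<p_0$, the matrix $S_n(p,s)/n$ converges to the error covariance $\Sigma_p$ of the best linear predictor from $p$ lags. We have $\Sigma_p\succeq\Sigma$. Moreover $\Sigma_p\neq\Sigma$, because $A_{p_0}\ne0$ and $\operatorname{Cov}(X_{t,p_0})\succ0$. Hence $\ell_n(p)-\ell_n(p_0)$ has a positive limit, while the penalty per lag is $\tilde O(a_n/n)\to0$. ∎

## C Proofs

### C.1 Early errors decide

Here $P$ and $q$ are fixed. Put $V(t)=\sum_{j=P+1}^mU_j(t)$. By (9),
$$D_n:=n\{\hat L_n(P)-\hat L_n(m)\}=V(n)+B+\tilde O(n^{-\gamma}).$$
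On the scale of the drops, the penalty per lag is $a_n|D_n|/q$. When $B<0$ we must bring $D_n$ within $O(n^{-1/2})$ of zero, far below the error of the Brownian approximation. Lemma 3 does this.

Define the $k\times km$ matrix
$$g_n=2\sqrt n\,\Sigma\left(Q_mH_m^{-1}-[\,Q_PH_P^{-1},\,0\,]\right).$$
By (6) and (11), almost surely
$$g_n=2\Sigma\,[0,\dots,0,\Xi_{P+1}(n),\dots,\Xi_m(n)]+o(1).$$
Call a time $n\ge2m$ *$K$-good* if, for $p\in\{P,m\}$ and $p_0<j\le P$,
$$T_n\le Kn,\quad H_p(n)\succeq\frac nKI,\quad\|Q_p(n)\|\le K\sqrt n,\quad\|g_n\|\ge\frac1K,\quad\Delta_j(n)\ge\frac1K .$$
This property is $\mathcal F_n$-measurable. Write $R_t=R_{t,m}$ and $\zeta_t=(1+\|e_t\|)(1+\|R_t\|)$. Since $e_t$ and $R_t$ are independent, $\mathbb E\zeta_t^4<\infty$. Hence $\zeta_t=o(t^{1/4})$ almost surely.

**Lemma 3.** *Fix $K$. There are constants $C$ and $x_*$ with the following properties.*

*(i) If $n$ is $K$-good and $Y_i=\sum_{t=n+1}^{n+i}e_tR_t^T$, then for all $i\ge1$,*
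$$\left|\sqrt n(D_{n+i}-D_n)-\langle g_n,Y_i\rangle\right|\le\frac C{\sqrt n}\Big(\|Y_i\|^2+\sum_{t=n+1}^{n+i}\zeta_t^2\Big). \tag{13}$$

*(ii) Let $\mathcal S_n(K)$ be the event that $n$ is $K$-good and $\max(\sqrt n|D_n|,\|R_{n+1}\|)\le n^{1/4}$. On this event, with conditional probability at least $1/2$ given $\mathcal F_n$, some $n'\in[n,n+2n^{3/4}]$ either is not $K$-good or satisfies $\sqrt{n'}|D_{n'}|\le x_*$.*

We prove the lemma after the theorem.

*Proof of Theorem 1.* Lemma 2 rules out underfitting.

*Convergence in probability.* By the last assertion of Lemma 1, $D_n$ converges in law to the sum of $B$ and an independent weighted chi-square variable. This sum has no atom at zero, so $a_n|D_n|\to\infty$ in probability. The drops beyond $p_0$ are $O_P(1)$. Thus $\hat p_n\to p_0$ in probability. Passing to an almost surely convergent subsequence gives $\liminf\hat p_n=p_0$.

*The event $B>0$.* Eventually $D_n\ge B/2$. The drops beyond $p_0$ are $O(\log\log n)$, by (9) and the law of the iterated logarithm. The penalty eventually exceeds all of them.

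*The event $B<0$.* It suffices to work on $\{v<-B<v'\}$ for rationals $0<v<v'$. For a constant $K_0$, consider the following conditions on the interval $[e^{2i},e^{2i+2}]$:

- $V<v$ at the left endpoint, $V>v'$ at the right endpoint, and $V>v/2$ throughout;
- $U_j>\operatorname{Tr}\Sigma+2$ throughout, for $p_0<j\le P$;
- $\|\Xi_j\|<K_0$ throughout, for $j\le m$.

For large $K_0$ they define a nonempty open set of paths of $(\xi_j)_{j\le m}$ on $[i,i+1]$, which has positive probability. By ergodicity they hold for infinitely many $i$.

There is a constant $K$ such that all integer times in these intervals are eventually $K$-good. In each late interval, $D_n$ changes sign. If $D_{n-1}D_n\le0$ there, then (13) for one step gives
$$\sqrt n|D_n|\le C(\zeta_n+\zeta_n^2/\sqrt n)=o(n^{1/4}).$$
Also $\|R_{n+1}\|=o(n^{1/4})$. Hence $\mathcal S_n(K)$ occurs infinitely often.

Let $\mathcal S_n'$ be the event that $\mathcal S_n(K)$ occurs together with the conclusion of Lemma 3(ii) for the constant $2K$. Then $\Pr(\mathcal S'_n\mid\mathcal F_n)\ge1/2$ on $\mathcal S_n(K)$. Lévy's zero–one law, applied to $\bigcup_{n\ge n_0}\mathcal S_n'$ for each $n_0$, shows that $\mathcal S_n'$ also occurs infinitely often.

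Almost surely, each $\Xi_j$ varies by $\tilde O(n^{-1/8})$ over $[n,n+2n^{3/4}]$. By (6), (9) and (11), if a large $n$ is $K$-good, then every time in this interval is $2K$-good. So there are infinitely many $2K$-good times $n'$ with $|D_{n'}|\le x_*/\sqrt{n'}$.

Along these times $a_{n'}|D_{n'}|\to0$, while $\Delta_j(n')\ge1/(2K)$ for $p_0<j\le P$. The criterion is then strictly decreasing on $\{p_0,\dots,P\}$, and $\hat p_{n'}=P$. ∎

*Proof of Lemma 3.* (i) Fix $p\in\{P,m\}$. Let $\dot Q$ and $\dot H\succeq0$ be the increments of $Q_p$ and $H_p$ from $n$ to $n+i$. The matrix $J=H_p^{-1}-(H_p+\dot H)^{-1}$ satisfies $0\preceq J\preceq(K/n)I$ and $\|J\|\le K^2\|\dot H\|/n^2$. Expand $G_p(n+i)$ and bound the cross term containing $J$ by the Cauchy–Schwarz inequality. This gives
$$\left|G_p(n+i)-G_p(n)-2\langle\Sigma Q_pH_p^{-1},\dot Q\rangle\right|\le C(\|\dot Q\|^2+\|\dot H\|)/n .$$
Since $0\le\hat L_n(p)=(T_n-T_p-G_p(n))/(n-p)\le 2K$, it also follows that
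$$|\hat L_{n+i}(p)-\hat L_n(p)|\le \frac Cn\Big(\|Y_i\|^2+\sum_{t=n+1}^{n+i}\zeta_t^2\Big).$$
Now use (12). The term $T_n$ cancels in $D_n$, which leaves (13).

(ii) We shrink the distance to zero in stages. Suppose that $n$ is $K$-good and
$$\max(\sqrt n|D_n|,\|R_{n+1}\|)\le x,\qquad x_*\le x\le n^{1/4},$$
where $x_*$ is large. Put $L=\lfloor x^3\rfloor$. We claim that, given $\mathcal F_n$, the following hold with probability at least $1-Cx^{-\gamma}$:

(a) $\langle g_n,Y_i\rangle$ takes a value above $x^{1.4}$ and a value below $-x^{1.4}$ for $x\le i\le L$;

(b) the right side of (13) is at most $x^{1.2}$ for all $i\le L$;

(c) $\zeta_{n+i}\le x^{0.8}$ for $x\le i\le L+1$.

The process $R_t$ is a stable VAR(1), so the effect of $R_{n+1}$ decays geometrically. By Doob's inequality, the maximum of the right side of (13) has conditional mean at most $C(L+x^2)/\sqrt n\le Cx$. This gives (b). For $i\ge x$, the conditional fourth moment of $\zeta_{n+i}$ is bounded. So (c) fails with probability at most $Cx^{3-3.2}$.

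For (a), replace $R_{n+1}$ by an independent draw from its stationary law, keeping the later errors. This changes $Y_i$ by a martingale with second moment at most $Cx^2$. The change is therefore at most $x^{1.2}$ for all $i$, outside probability $Cx^{-0.4}$. The modified process has the law of $(M_1,\dots,M_m)$. By (6), it can be coupled to within $CL^{1/2-\gamma}$ of a Brownian motion $W$ up to time $L$, outside probability $CL^{-\gamma}$.

Now $1/K\le\|g_n\|\le C$. For any fixed $C'$, the reflection principle shows that $\langle g_n,W(i)\rangle$ goes above $C'L^{1/2-\gamma}$ and below $-C'L^{1/2-\gamma}$ at integer times in $[x,L]$, outside probability $O(L^{-\gamma})$. Since $L^{1/2-\gamma}\ge x^{1.4}$, taking $C'$ large proves (a).

Let $n'$ be the first time after $n+\lceil x\rceil$ with $D_{n'-1}D_{n'}\le0$. This is a stopping time, and (a) and (b) imply $n'\le n+L$. If $n'-1$ is $K$-good, then (c) and (13) for one step give
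$$\max(\sqrt{n'}|D_{n'}|,\|R_{n'+1}\|)\le Cx^{0.8}\le x^{0.9}.$$
Call the stage successful if $n'\le n+L$ and either the left side is at most $x^{0.9}$ or $n'-1$ is not $K$-good. Success is determined at time $\min(n',n+L)$ and has conditional probability at least $1-Cx^{-\gamma}$.

Iterate with $x_0=n^{1/4}$ and $x_{l+1}=x_l^{0.9}$. Stop when a time that is not $K$-good has appeared, or when $x_l<x_*$. For large $x_*$ we have $x_{l+1}\le x_l/2$ at every stage. The total failure probability is then at most $Cx_*^{-\gamma}\le1/2$, and the total time is at most $\sum_l x_l^3\le2n^{3/4}$. ∎

### C.2 Exact test

The proof combines a hitting estimate with a Borel–Cantelli lemma, both uniform in the dimension. For $k\times k$ matrices $x_1,\dots,x_J$ and $y=(y_1,\dots,y_q)$, put
$$U=u(x_1),\qquad U^*=\max_{r\le J}\frac1r\sum_{j\le r}u(x_j),\qquad V=\sum_{j\le q}u(y_j),\qquad b=\frac aq.$$
Define the open sets
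$$O^-(a,q)=\{U-bV>1\}\ \subset\ O^+(a,q)=\{U^*-bV>-1\},$$
and let $h(a,q)=a\pi(a,q)$.

**Lemma 4.** *Formula (5) holds. Let the $x_j$ and $y_j$ evolve as independent copies of $\xi_1$, and fix $\theta>0$. Uniformly in $a\ge1$, $J\ge1$ and $k^2q\ge3$, each of $O^\pm(a,q)$ is visited during $[0,\theta]$ with probability $\asymp h(a,q)$. In the same range,*
$$h(a',q')\le Ch(a,q)\ \text{ for }a'\ge a,\ q'\ge q,\qquad\text{and}\qquad h(a,q)\le Ca^{-1/2}. \tag{14}$$

**Lemma 5.** *Fix $\theta>0$. Let $E_i$ be an event determined by finitely many of the $\xi_j$ on $[i\theta,(i+1)\theta]$. If $\sum_i\Pr(E_i)=\infty$, then almost surely infinitely many $E_i$ occur.*

*Proof of Theorem 2.* Lemma 2 rules out underfitting. Write $\bar\Delta_n\ge0$ for the mean drop over the window.

Suppose first that $k^2q_n\ge3$ eventually. Put $h_i=h(a_{2^i},q_{2^i})$. By (14), condition (4) is equivalent to $\sum h_i<\infty$. By Assumption 3, the pair $(P_n,q_n)$ takes a bounded number of values on each block $[2^i,2^{i+1})$. For each value we apply Lemma 4 with
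$$x=(\xi_{p_0+1},\dots,\xi_{P_n}),\qquad y=(\xi_{P_n+1},\dots,\xi_{m_n}).$$

*Convergent series.* Let $a_i'=\min(a_{2^i},i^3)$. Suppose $\tilde p_n>p_0$ for some $n$ in block $i$. Then the mean of the drops at lags $p_0+1,\dots,\tilde p_n$ is at least $a_n\bar\Delta_n\ge a_i'\bar\Delta_n$.

The error in (8) remains $o(1)$ after multiplication by $a_i'$. So for large $i$, the process $(x,y)$ lies in $O^+(a_i',q_n)$ at time $\frac12\log n$. By Lemma 4, such a visit occurs in block $i$ with probability at most $C(h_i+i^{-3/2})$. This is summable, so there are only finitely many errors.

*Divergent series.* By (14), the indices with $a_{2^{i+1}}>i^3$ contribute a finite amount to $\sum h_{i+1}$. Set $E_i=\emptyset$ for these.

In every other block, choose an interval of real times $t$ on which $(P_{\lfloor t\rfloor},q_{\lfloor t\rfloor})$ has a constant value $(P,q)$, and whose endpoints have a fixed ratio greater than one. Let $E_i$ be the event that $(x,y)\in O^-(a_{2^{i+1}},q)$ at time $\frac12\log t$ for some such $t$. Lemma 4 gives $\Pr(E_i)\ge ch_{i+1}$. By Lemma 5, infinitely many $E_i$ occur.

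Replacing $t$ by $n=\lfloor t\rfloor$ changes each $U_j$ by $\tilde O(n^{-1/2})$. By (8), for large $i$ the event $E_i$ therefore implies
$$\Delta_{p_0+1}(n)>a_{2^{i+1}}\bar\Delta_n\ge a_n\bar\Delta_n .$$
Order $p_0+1$ then beats $p_0$, so $\tilde p_n>p_0$.

*The case $k^2q_n\le2$.* Now $k=1$, and $P$ and $q\le 2$ are eventually constant. By (5), the series in (4) diverges.

Conze (1999) and Schmidt (1998) proved the following. If the partial sums $S_n$ of a stationary ergodic sequence in $\mathbb R^2$ are such that $S_n/\sqrt n$ has a centered Gaussian limit law, then $\liminf\|S_n\|=0$ almost surely. By Lemma 1 this applies to $(M_{P+1},M_{P+2})$, which therefore has norm at most one infinitely often. At these times, (7) gives $a_n\bar\Delta_n=\tilde O(n^{-\delta})$.

By Dvoretzky and Erdős (1951), the norm of a three-dimensional Brownian motion eventually exceeds $\sqrt t/\log^2t$. Apply this to $(W_{p_0+1},W_{P+1},W_{P+2})$ and use (6). At the same times we get $|M_{p_0+1}(n)|\ge c\sqrt n/\log^2n$. Hence $\Delta_{p_0+1}(n)\ge c/\log^4n$, which eventually exceeds the penalty. ∎

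*Proof of Lemma 4.* Expectations of functions of $(x,y)$ refer to the standard Gaussian law. Put
$$d=k^2q,\qquad\nu=\frac{k\kappa}2-1,\qquad\mu=\frac a{1+b}=\frac{aq}{a+q},\qquad\Phi=\mathbb Ee^{-bV/2}=\det(I+b\Lambda)^{-kq/2}.$$
Note that $\nu\ge-1/2$, $1/2\le\mu\le q$ and $\mu\asymp\min(a,q)$.

*Step 1: probabilities at a fixed time.* The variable $U$ is a $\chi^2_{k\kappa}$ variable plus an independent nonnegative one with an exponential moment of some order greater than $1/2$. Hence, for $v\ge0$,
$$\Pr(U>v)\asymp(1+v)^\nu e^{-v/2}. \tag{15}$$
By Chernoff's bound, an average of $r$ copies of $U$ exceeds $v$ with probability at most $(Ce^{-v/3})^r$. For large $v$, the sum over $r\ge2$ is $O(e^{-2v/3})$. So (15) also holds for $U^*$, uniformly in $J$.

Tilt the law of $y$ by the density $e^{-bV/2}/\Phi$. Then $bV$ is a weighted sum of $d$ independent $\chi_1^2$ variables. The weights are $b\lambda/(1+b\lambda)\asymp\mu/d$, where $\lambda$ ranges over the eigenvalues of $\Lambda$. Thus $bV$ lies between constant multiples of $\mu\chi_d^2/d$.

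For $d\ge2$, the variable $\chi^2_d/d$ has uniformly bounded moments of each fixed order at least $-1/2$. It also lies in $[1/2,2]$ with probability bounded below. For $d=1$ we simply have $\mu\asymp1$. In both cases,
$$\mathbb E\big[(bV)^l(1+bV)^\nu e^{-bV/2}\big]\asymp\mu^{\nu+l}\Phi,\qquad l=0,1.$$
Conditioning on $y$ and using (15) gives $\pi\asymp\mu^\nu\Phi$, which is (5). It also gives
$$\Pr(O)\asymp\pi,\qquad\mathbb E[bV;O]\asymp\mu\pi \tag{16}$$
for $O=O^-$ and for $O=\{U^*-bV>-2\}$.

*Step 2: reduction to capacity.* From now on $d\ge3$. For $f$ in the Gaussian Sobolev space $W^{1,2}$, let $\mathcal E(f)=\mathbb Ef^2+\mathbb E\|\nabla f\|^2$. If $\tau$ is the hitting time of an open set $O$ by the stationary process, then
$$\mathbb Ee^{-\tau}=\operatorname{Cap}(O):=\inf\{\mathcal E(f):f\ge1\text{ a.e. on }O\}$$
(Fukushima, Oshima and Takeda, 2011, Sections 2.1 and 4.2). Splitting time into intervals of length $\theta$ and using stationarity gives
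$$(1-e^{-\theta})\operatorname{Cap}(O)\le\Pr(O\text{ is visited during }[0,\theta])\le e^\theta\operatorname{Cap}(O).$$
It remains to bound $\operatorname{Cap}(O^+)$ from above and $\operatorname{Cap}(O^-)$ from below.

*Step 3: upper bound.* Take $f=\min\{1,(U^*-bV+2)_+\}$. Since $\|\nabla u\|^2\le4u$, almost everywhere
$$\|\nabla(U^*-bV)\|^2\le4U^*+4b^2V.$$
Where $\nabla f\ne0$ we have $U^*\le bV$. By (16),
$$\operatorname{Cap}(O^+)\le\mathbb E\big[1+4(1+b)bV;\ U^*-bV>-2\big]\le C\{1+(1+b)\mu\}\pi\le Ca\pi .$$

*Step 4: lower bound.* We use the usual proof of Hardy's inequality. Write $z=(x,y)$. For a vector field $w$, expand $\mathbb E\|\nabla f+fw\|^2\ge0$ and integrate by parts to obtain
$$\mathbb E\|\nabla f\|^2\ge\mathbb E\big[f^2(\operatorname{div}w-\langle z,w\rangle-\|w\|^2)\big].$$
Take first $w=-x_1/2$, and then $w=\frac12\{(d-2)\|y\|^{-2}-1\}y$. The singularity of the second field gives no boundary term because $d\ge3$. The two choices yield
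$$\mathcal E(f)\ge c\,\mathbb E\big[f^2\|x_1\|^2\big],\qquad \mathcal E(f)\ge\frac14\mathbb E\Big[f^2\Big(\frac{d-2}{\|y\|}-\|y\|\Big)^2\Big]. \tag{17}$$
These hold for smooth compactly supported $f$, and extend to $W^{1,2}$ by density and Fatou's lemma.

On $O^-$ we have $\|x_1\|^2\ge U>bV$. The first inequality and (16) give
$$\operatorname{Cap}(O^-)\ge c\mu\pi=\frac{ca\pi}{1+b},$$
which suffices for bounded $b$.

For large $b$, note that $\mathbb E[\|y\|^2\mid O^-]\le C\mu/b\le Cq/b$ by (16), and that $d-2\ge q/3$. The second inequality in (17) and Jensen's inequality give
$$\operatorname{Cap}(O^-)\ge\frac{d-2}4\Pr(O^-)\Big(\frac{d-2}{\mathbb E[\|y\|^2\mid O^-]}-2\Big)\ge\frac{d-2}4\Pr(O^-)(cb-2).$$
Once $b$ exceeds a fixed constant, this is at least a constant times $qb\pi=a\pi$.

*Step 5: monotonicity.* The set $O^-(a,q)$ shrinks as $a$ grows, so $h(a',q)\le Ch(a,q)$ for $a'\ge a$.

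Now fix $a$, treat $q$ as real, and put $\omega=b/(1+b)=\mu/q$. Then $\partial_q\log\mu=\omega/q$ and
$$\partial_q\log\Phi=-\frac k2\sum_\lambda\Big\{\log(1+b\lambda)-\frac{b\lambda}{1+b\lambda}\Big\}\le-(\nu+1)\frac{\omega^2}2 .$$
Therefore
$$\partial_q\log(\mu^\nu\Phi)\le\frac\omega q\Big\{\nu-\frac{(\nu+1)\mu}2\Big\},$$
which is negative when $\mu\ge2$. On the initial range of $q$ where $\mu\le2$, the factor $\mu^\nu$ is of constant order and $\Phi$ decreases. This proves the first part of (14). For the second, compare with $q_0=\lceil3/k^2\rceil$ and use (5):
$$h(a,q)\le Ch(a,q_0)\le Ca^{1-k^2q_0/2}\le Ca^{-1/2}. \qquad ∎$$

*Proof of Lemma 5.* Nelson's (1973) hypercontractive inequality has the following form. If $X$ and $X'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, $0\le\rho\le1$, then in any dimension
$$\mathbb E[f(X)g(X')]\le\|f\|_{1+\rho}\|g\|_{1+\rho}.$$

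Write $\alpha_i=\Pr(E_i)$. For $i<j$, let $f$ be the conditional probability of $E_i$ given the state at time $(i+1)\theta$, and let $g$ be that of $E_j$ given the state at time $j\theta$. Both take values in $[0,1]$. By the Markov property,
$$\Pr(E_i\cap E_j)\le(\alpha_i\alpha_j)^{1/(1+\rho)},\qquad\rho=e^{-(j-i-1)\theta}.$$

Fix $\eta>0$, put $L=-\log(\alpha_i\alpha_j)$, and suppose $\rho\le1/2$. If $\rho L\le\eta$, the bound is at most $e^\eta\alpha_i\alpha_j$. Otherwise it is at most
$$(\alpha_i\alpha_j)^{1/2}e^{-L/6}\le(\alpha_i+\alpha_j)e^{-\eta/(6\rho)},$$
and the last factor is summable in $j-i$. The case $\rho>1/2$ arises for only finitely many values of $j-i$, and there we use the bound $\alpha_i$. Altogether,
$$\sum_{i,j\le N}\Pr(E_i\cap E_j)\le e^\eta\Big(\sum_{i\le N}\alpha_i\Big)^2+C_\eta\sum_{i\le N}\alpha_i .$$
The inequality of Kochen and Stone (1964) now gives
$$\Pr(E_i\text{ infinitely often})\ge\limsup_N\frac{(\sum_{i\le N}\alpha_i)^2}{\sum_{i,j\le N}\Pr(E_i\cap E_j)}\ge e^{-\eta}.$$
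Let $\eta\downarrow0$. ∎

### C.3 Gaussian coupling

We use Yurinskii's coupling in the form given by Pollard (2002, Chapter 10). Let $Y$ be a sum of independent centered vectors in $\mathbb R^D$ whose third absolute moments sum to $\beta$. For each $v>0$ there is a centered Gaussian vector $Y'$ with the covariance of $Y$ such that
$$\Pr(\|Y-Y'\|>3v)\le C\varepsilon(1+|\log\varepsilon|/D),\qquad\varepsilon=\beta Dv^{-3}.$$

*Proof of Lemma 1.* Write $r_{t,j}=\sum_{i\ge1}\Psi_{j,i}e_{t-i}$. Since $\sum_i\Psi_{j,i}\Psi_{j,i}^T=I$, the fourth moments of $r_{t,j}$ are bounded uniformly in $j$. Stability and the uniform bound on the inverse Cholesky factors give, for some $\rho<1$,
$$\sum_{i>s}\|\Psi_{j,i}\|^2\le C\rho^{(s-j)_+}.$$

Divide time into blocks $(i^2,(i+1)^2]$ of length $l=2i+1$. Cut each block into $O(\sqrt l)$ pieces of length $O(\sqrt l)$. Define $\tilde r_{t,j}$ by deleting from $r_{t,j}$ all errors that precede the piece containing $t$, and define $\tilde M_j$ accordingly. Over one piece, $\sum_t\mathbb E\|r_{t,j}-\tilde r_{t,j}\|^2\le Cj$. There are $O(N^{3/4})$ pieces up to time $N$, so Doob's inequality gives
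$$\mathbb E\max_{n\le N}\|M_j(n)-\tilde M_j(n)\|^2\le CjN^{3/4}. \tag{18}$$

Let $Y_i$ collect the increments of $\tilde M_j$ over block $i$, for $j\le J_i=\lceil\log^3(i+2)\rceil$. It depends only on the errors in that block. It is a sum of independent centered vectors, one for each piece. By Burkholder's inequality, their third moments sum to $\tilde O(l^{5/4})$, and $\mathbb E\|Y_i\|^4=\tilde O(l^2)$. The retained and deleted parts of the $r_{t,j}$ are uncorrelated, so $lI-\operatorname{Cov}(Y_i)$ is positive semidefinite with trace $\tilde O(\sqrt l)$.

Apply Yurinskii's coupling with $v=l^{9/20}$. The exceptional probability is $\tilde O(l^{-1/10})$. Add an independent Gaussian vector with covariance $lI-\operatorname{Cov}(Y_i)$. By the Cauchy–Schwarz inequality, the resulting $Y_i'\sim N(0,lI)$ satisfies
$$\mathbb E\|Y_i-Y_i'\|^2=\tilde O(l^{19/20}).$$

Carry out these couplings independently across blocks, and take the $Y_i'$ as the block increments of $W_1,\dots,W_{J_i}$. Use independent Gaussian increments for $j>J_i$, and fill in the blocks with independent Brownian bridges. This produces independent Brownian motions with the stated independence from $\mathcal F_{i^2}$.

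It remains to bound four sources of error at level $N^{1/2-\gamma}/4$, with a union bound over $j\le\log^2N$.

1. By (18), truncation contributes probability $\tilde O(N^{-1/4+2\gamma})$.
2. The blocks with $J_i<\log^2N$ end by time $N^{o(1)}$. By Doob's inequality they contribute $N^{-1+2\gamma+o(1)}$.
3. Over the remaining blocks, the differences $Y_i-Y_i'$ are independent and centered, with total variance $\tilde O(N^{39/40})$. By Kolmogorov's inequality they contribute $\tilde O(N^{-1/40+2\gamma})$.
4. The oscillations of $\tilde M_j$ and $W_j$ within a block have fourth moment $O(l^2)$. Summed over blocks, they contribute $\tilde O(N^{-1/2+4\gamma})$.

For $\gamma=1/200$, each term is $O(N^{-\gamma})$. This proves (6). ∎
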